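# A Sharp Threshold for Uniqueness and Stability of Efficient Vaccination Controls in a Closed SEIR Model

Claude

*Autonomous unpublished manuscript*

**Abstract** We study the problem of minimizing both cumulative infection and a quadratic vaccination cost in a closed SEIR model with constant rates. First, we prove that cumulative infection is strictly convex in the vaccination rate whenever the horizon does not exceed an overshoot time determined by the unvaccinated epidemic. Optimal controls are then unique, the efficient set is an arc, and the efficient solution map is continuous. The overshoot time is infinite exactly when the reproduction number is at most one. Next, for reproduction numbers above one and a small initial infection, we show that this time is sharp to leading order: on longer horizons, some weighted sum of the objectives has two global minimizers. On an explicit range of horizons the efficient set is disconnected, and lower semicontinuity fails for a suitable step weight on infections. As an application, we characterize the rates for which uniqueness, connectedness and stability hold for all horizons and initial infections.

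**Keywords** Multiobjective optimal control · SEIR vaccination model · Hidden convexity · Nonuniqueness · Stability analysis

**Mathematics Subject Classification** 49K40 · 90C29 · 92D30

## 1 Introduction

A vaccination campaign must balance the burden of infection against its own cost. A standard formulation, found in Lenhart and Workman [11, Lab 7], uses the SEIR equations and measures these quantities by the integrals of the infectious population and of the squared vaccination rate. The dynamics are nonlinear, so it is not clear that a computed extremal is optimal, that the optimum is unique, or that it depends continuously on the data.

Let us review the known results on uniqueness. The method of Fister et al. [7] gives uniqueness on sufficiently short horizons. Results of this kind were obtained for vaccination by Gaff and Schaefer [9] and for transmission control by Freddi [8]. In [13], uniqueness was asserted for all horizons; we show below that this assertion fails. For a linear cost in the SIR model, uniqueness is discussed in [4]. In other settings, multiple optimal lockdowns have been found numerically [2], and static vaccine allocation is known to exhibit nonconvexity [6] and discontinuous Pareto optimal strategies [5].

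Turning to stability, Anh, Tai and Tam [1] proved continuity of efficient solution maps under equimeasurability of the controls and two generalized convexity conditions. One of these is arcwise connectedness of the lower level sets. They verified the conditions for a linear glucose model. For the biobjective SEIR model they noted that generalized convexity cannot be expected in general, and stated lower semicontinuity under an unverified hypothesis on approximate solutions. This suggests a question: *for which epidemics do their convexity conditions hold, and is the efficient set stable when they fail?*

In this paper we answer the question for a closed population with constant rates and reproduction number $R$. Up to an overshoot time $T_*$, which is infinite precisely when $R\le1$, the problem is strictly convex in the control and stable. For $R>1$ and an initial infection of size $\varepsilon\to0$, we consider horizons $T=\tau\log(1/\varepsilon)$ and find two explicit constants $\tau_1$ and $\tau_2\ge3\tau_1$. If $\tau<\tau_1$, the problem is still convex. If $\tau>\tau_1$, some weighted sum has two global minimizers. If $\tau_1<\tau<\tau_2$, the efficient set is disconnected, because the best policy jumps from reducing the outbreak to postponing it. In this last range, lower semicontinuity fails for a suitable step weight on infections. We also determine the limits of the efficient controls when $\tau>\tau_1$.

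Logarithmic coordinates were used to prove convexity for positive bilinear systems in [14]; see also [3]. Those results rely on monotone dynamics, a property which the depletion of susceptibles destroys. We combine these coordinates with Mangasarian's sufficiency argument [12], and we control the resulting unfavorable term through the renewal equation of Kermack and McKendrick [10]. To the best of our knowledge, neither the convexity theorem nor a proof of nonuniqueness was previously available for this model.

## 2 Preliminaries

Let $\beta,\sigma,\gamma,\bar u,T$ and $S_0,E_0,I_0$ be positive numbers. For $u$ in
$$\mathbb U:=\{u\in L^2(0,T):0\le u\le\bar u\},$$
we consider the system
$$\dot S=-\beta SI-uS,\qquad \dot E=\beta SI-\sigma E,\qquad \dot I=\sigma E-\gamma I \tag{1}$$
with initial value $(S_0,E_0,I_0)$. We write $\|\cdot\|$ for the $L^2$ norm and set
$$R:=\frac{\beta S_0}{\gamma},\qquad U(t):=\int_0^tu,\qquad y(t):=\beta\int_0^tI .$$
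The states are positive and satisfy
$$S=S_0e^{-U-y},\qquad (E+I)(t)=E_0+I_0+S_0\int_0^t\Big(e^{-U-y}-\frac1R\Big)dy. \tag{2}$$
By adding equations in (1), we see that $S+E+I$, $\sigma\int_0^tE$ and $\gamma\int_0^tI$ are all at most $S_0+E_0+I_0$.

A *weight* is a nonincreasing function $w:[0,T]\to(0,\infty)$. The standard case is $w\equiv1$. We minimize $J=(J_1,J_2)$ on $\mathbb U$, where
$$J_1(u):=\beta\int_0^TwI\,dt,\qquad J_2(u):=\int_0^Tu^2dt.$$
Equivalently, $J_1=\int y(t)\,d\omega(t)$, where $\omega$ is a finite positive measure on $(0,T]$ with an atom at $T$. By (2), the states depend on $u$ only through $U$, so $J_1$ is weakly continuous.

Inequalities between vectors, strict or not, are understood componentwise. A control $u$ is *efficient*, written $u\in\mathrm{Eff}(J)$, if $J(\tilde u)\le J(u)$ implies $J(\tilde u)=J(u)$. For $A\ge0$ and $b\in[0,\bar u^2T]$ we also consider the scalar problems
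$$(\mathcal P_A):\ \min_{\mathbb U}\,(AJ_1+J_2),\qquad (\mathcal P^b):\ \min\{J_1(u):u\in\mathbb U,\ J_2(u)\le b\}.$$
Both have solutions, since $\mathbb U$ is weakly compact.

**Definition 2.1** A *perturbation* of $J$ is a sequence $J^k:\mathbb U\to\mathbb R^2$ converging uniformly to $J$, with $J_1^k$ weakly continuous and $J_2^k$ weakly lower semicontinuous. The map Eff is

(a) *upper semicontinuous* (usc) at $J$ if, for every perturbation, each sequence $u_k\in\mathrm{Eff}(J^k)$ has a subsequence converging in $L^2$ to a point of $\mathrm{Eff}(J)$;

(b) *lower semicontinuous* (lsc) at $J$ if, for every perturbation, each point of $\mathrm{Eff}(J)$ is an $L^2$ limit of points $u_k\in\mathrm{Eff}(J^k)$.

Our problem is the model of [1, Sect. 5.2] with constant rates and without births, natural deaths or external sources. That model is affine in the control. By Gronwall's lemma, Definition 2.1 therefore covers every $L^\infty$-convergent sequence of its parameters, including small time-dependent births, deaths and sources.

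Every $u\in\mathbb U$ is *dominated* by an efficient control, that is, $J(\tilde u)\le J(u)$ for some $\tilde u\in\mathrm{Eff}(J)$. To see this, minimize $J_1+J_2$ on $\{J\le J(u)\}$. The same holds for $J^k$.

At a fixed parameter, the convexity hypotheses $(\mathcal H5)$ and $(\mathcal H6)$ of [1] read as follows.

$(\mathcal C1)$ For $u_1\ne u_2$ in $\mathbb U$, there are $u_3\in\mathbb U$ and $r\in[0,1]$ with $J(u_3)<rJ(u_1)+(1-r)J(u_2)$.

$(\mathcal C2)$ Every lower level set $\{u\in\mathbb U:J(u)\le\vartheta\}$ is arcwise connected.

## 3 Properties of the Objective Map and Efficient Controls

The results of this section hold for all values of $R$ and $T$. For $u\in\mathbb U$, let $(p,q_1,q_2)$ vanish at $T$ and solve the adjoint system
$$-\dot p=\beta SIq_1,\qquad-\dot q_1=\sigma(q_2-q_1),\qquad-\dot q_2=\beta(1-p+Sq_1)-\gamma q_2. \tag{3}$$

**Lemma 3.1** *The functions $p,q_1,q_2$ are positive on $[0,T)$, and $p$ is strictly decreasing.*

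*Proof* Put $d_i:=-\dot q_i$. Since $\frac d{dt}(1-p+Sq_1)=-uSq_1-Sd_1$, we have
$$-\dot q_1=d_1,\qquad-\dot d_1=\sigma d_2-\sigma d_1,\qquad-\dot d_2=\beta uSq_1+\beta Sd_1-\gamma d_2,$$
with $(q_1,d_1,d_2)(T)=(0,0,\beta)$. In reversed time this linear system has nonnegative off-diagonal coefficients, so its solution is nonnegative. Hence $d_2\ge\beta e^{-\gamma(T-t)}$, and then $d_1>0$ on $[0,T)$. Integration gives the assertions. □

**Lemma 3.2** *Let $u,\tilde u\in\mathbb U$, and let $\Delta_1,\Delta_2,\Delta_3$ be the logarithms of $\tilde S/S$, $\tilde E/E$, $\tilde I/I$. With $\chi(x):=e^x-1-x$, we have*
$$\begin{aligned}\tilde y(T)-y(T)+\int_0^Tp(\tilde u-u)=\int_0^T\big[&\beta(1-p)I\chi(\Delta_3)+\sigma Eq_2\chi(\Delta_2-\Delta_3)\\&+\beta SIq_1\chi(\Delta_1+\Delta_3-\Delta_2)\big].\end{aligned} \tag{4}$$

*Proof* From (1),
$$\dot\Delta_1=-\beta I(e^{\Delta_3}-1)-(\tilde u-u),\quad \dot\Delta_2=\frac{\beta SI}{E}(e^{\Delta_1+\Delta_3-\Delta_2}-1),\quad \dot\Delta_3=\frac{\sigma E}{I}(e^{\Delta_2-\Delta_3}-1).$$
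From (1) and (3),
$$(q_1E)'=\beta SIq_1-\sigma Eq_2,\qquad (q_2I)'=-\beta(1-p)I-\beta SIq_1+\sigma Eq_2. \tag{5}$$
Consequently, the derivative of $\tilde y-y+p\Delta_1+q_1E\Delta_2+q_2I\Delta_3$ equals the integrand on the right of (4) minus $p(\tilde u-u)$. Integrate over $[0,T]$. □

On $[0,T]$ the states are bounded away from zero and are Lipschitz in $u$. Thus the right side of (4) is $O(\|\tilde u-u\|^2)$. Denote by $p_t$ the function $p$ for the horizon $t\le T$, extended by zero. Then $y(t)$ has gradient $-p_t$, and $J_1$ has gradient $-P_u$, where
$$P_u:=\int p_t\,d\omega(t).$$
By Lemma 3.1, $P_u$ is nonincreasing and is positive on $[0,T)$. Integrating along segments, we conclude that $y(t)$ is nonincreasing and $J_1$ is strictly decreasing with respect to the pointwise order on $\mathbb U$.

**Lemma 3.3** *Let $u_k\rightharpoonup u$ in $\mathbb U$ and $J(u_k)\to\vartheta$. If no control satisfies $J<\vartheta$, then $u$ is efficient and $u_k\to u$ in $L^2$.*

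*Proof* Suppose that $J(\tilde u)\le\vartheta$ and $J(\tilde u)\ne\vartheta$. If $J_2(\tilde u)<\vartheta_2$, then $\tilde u\ne\bar u$, and a small move toward $\bar u$ gives $J<\vartheta$. If $J_1(\tilde u)<\vartheta_1\le J_1(0)$, then $\tilde u\neq0$, and a small move toward $0$ does the same. So there is no such $\tilde u$.

Since $J(u)\le\vartheta$, it follows that $J(u)=\vartheta$ and that $u$ is efficient. In particular $\|u_k\|\to\|u\|$, so the convergence is strong. □

**Theorem 3.1** *For every weight, the following statements hold.*

(a) *$\mathrm{Eff}(J)$ is compact, and Eff is usc at $J$.*

(b) *The solutions of $(\mathcal P^b)$ are exactly the efficient controls with $J_2=b$.*

(c) *Every efficient control is nonincreasing in time.*

*Proof* (a) Given $u_k\in\mathrm{Eff}(J^k)$, pass to a subsequence with $u_k\rightharpoonup u$ and $J(u_k)\to\vartheta$. If $J(\tilde u)<\vartheta$, then $J^k(\tilde u)<J^k(u_k)$ for large $k$, which is impossible. Hence Lemma 3.3 applies. Taking $J^k=J$ gives compactness.

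(b) A solution of $(\mathcal P^b)$ has $J_2=b$ by strict monotonicity of $J_1$. It is efficient by Lemma 3.3, applied to a constant sequence. The converse is immediate.

(c) Let $u$ solve $(\mathcal P^b)$, where we may assume $b>0$. Then $u$ maximizes $\tilde u\mapsto\int P_u\tilde u$ on the convex feasible set. Slater's condition yields a multiplier $\nu\ge0$ with $u=\min\{\bar u,P_u/(2\nu)\}$, where $u=\bar u$ if $\nu=0$. □

## 4 Qualitative Properties up to the Overshoot Time

Put $\eta:=S_0\,\partial y/\partial S_0$, so that $\partial S/\partial S_0=e^{-U-y}(1-\eta)$. A superscript $0$ will refer to the unvaccinated epidemic on $[0,\infty)$.

**Definition 4.1** The *overshoot time* is $T_*:=\inf\{t>0:\eta^0(t)=1\}\in(0,\infty]$.

Thus $T_*$ is the first time at which adding susceptibles at time zero no longer increases the number who are still susceptible.

**Lemma 4.1** *The following statements hold.*

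(a) *For every $u\in\mathbb U$ and $t\le T$, we have $p_t(0)=\eta(t)$.*

(b) *If $T\le T_*$, then $\eta\le\eta^0\le1$ on $[0,T]$ for every $u\in\mathbb U$.*

(c) *$T_*=\infty$ if and only if $R\le1$.*

*Proof* (a) The functions $(\xi_1,\xi_2):=S_0\,\partial(E,I)/\partial S_0$ and $\eta$ vanish at $0$ and satisfy
$$\dot\xi_1=\beta SI(1-\eta)+\beta S\xi_2-\sigma\xi_1,\qquad\dot\xi_2=\sigma\xi_1-\gamma\xi_2,\qquad\dot\eta=\beta\xi_2. \tag{6}$$
By (3), the function $p(1-\eta)+q_1\xi_1+q_2\xi_2+\eta$ is constant. Evaluate it at both ends of the horizon $[0,t]$.

(b) Define
$$K(t):=\sigma\int_0^te^{-\sigma r-\gamma(t-r)}dr,\qquad \mathcal Mf(t):=e^{-U(t)}f(t)+\int_0^tue^{-U}f.$$
Then $\int_0^\infty K=1/\gamma$, and $\mathcal Mf(t)$ is an average of $f$ over $[0,t]$. Integration by parts gives $\int_0^tS\,dy=S_0\mathcal M[1-e^{-y}](t)$. Solving the last two equations of (1), we obtain
$$y=y_{\rm free}+\beta S_0\,K*\mathcal M[1-e^{-y}],$$
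where $y_{\rm free}$ depends on neither $S_0$ nor $u$. Differentiation with respect to $S_0$ yields
$$\eta=\beta S_0\,K*\mathcal MF,\qquad F:=1-e^{-y}(1-\eta). \tag{7}$$
In particular, $\eta^0=\beta S_0\,K*F^0$.

Up to time $T_*$, the source term $\beta S^0I^0(1-\eta^0)$ in (6) is nonnegative. Hence $\eta^0$, and therefore $F^0$, is nondecreasing there. This implies $\mathcal MF^0\le F^0$. Moreover, $y\le y^0$ and $\eta^0\le1$ give
$$F\le F^0+e^{-y}(\eta-\eta^0).$$
It now follows from (7) that
$$(\eta-\eta^0)(t)\le\beta S_0\|K\|_\infty\int_0^t\max_{[0,r]}(\eta-\eta^0)_+\,dr,$$
and Gronwall's lemma gives $\eta\le\eta^0$.

(c) For finite $t\le T_*$ we have $F^0\le1$ on $[0,t]$, so $\eta^0(t)\le\beta S_0\int_0^tK<R$. Thus $R\le1$ forces $T_*=\infty$.

Conversely, let $T_*=\infty$. Then $y^0$ and $\eta^0$ increase to finite limits $y_\infty$ and $\eta_\infty\le1$, and (7) gives
$$(1-\eta_\infty)(1-Re^{-y_\infty})=1-R.$$
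If $R>1$, then $Re^{-y_\infty}>1$. By (2), $E^0+I^0$ is then increasing, which contradicts its integrability. □

We can now state the main result of this section.

**Theorem 4.1** *Assume that $T\le T_*$, which is automatic if $R\le1$. Then, for every weight, $J_1$ is strictly convex on $\mathbb U$. Moreover:*

(a) *for every $A\ge0$, the optimality condition $u=\min\{\bar u,AP_u/2\}$ has exactly one solution, which is the unique solution of $(\mathcal P_A)$;*

(b) *every $(\mathcal P^b)$ has a unique solution $u^b$, and $b\mapsto u^b$ is a homeomorphism of $[0,\bar u^2T]$ onto $\mathrm{Eff}(J)$;*

(c) *$(\mathcal C1)$ and $(\mathcal C2)$ hold, and Eff is both usc and lsc at $J$.*

*Proof* By Lemmas 3.1 and 4.1, $p_t<1$ on $(0,t]$ for every control and every $t\le T$. Hence (4) gives
$$\tilde y(t)\ge y(t)-\int p_t(\tilde u-u).$$
Equality for $t=T$ forces $\Delta_3=\Delta_2=\Delta_1=0$, that is, $\tilde u=u$. Integrating against $\omega$, we see that $J_1$ lies strictly above each tangent away from the point of contact. So $J_1$ is strictly convex.

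This implies (a), $(\mathcal C1)$, $(\mathcal C2)$ and uniqueness in (b). By Theorem 3.1, $J_2$ is a continuous bijection of the compact set $\mathrm{Eff}(J)$ onto $[0,\bar u^2T]$, which completes (b).

Finally, let $J^k$ be a perturbation, and choose $u_k\in\mathrm{Eff}(J^k)$ with $J^k(u_k)\le J^k(u^b)$. By Theorem 3.1(a), this sequence is relatively compact. Each cluster point satisfies $J\le J(u^b)$ and so equals $u^b$. Thus Eff is lsc at $J$. □

**Remark 4.1** For $w\equiv1$, identity (4) also gives a test valid for all $R$ and $T$. If $u=\min\{\bar u,Ap/2\}$ and $p(0)\le1$, then $u$ is the unique global solution of $(\mathcal P_A)$.

## 5 Qualitative Properties for Small Initial Infections

Throughout this section $R>1$, the initial infection is $(\varepsilon E_0,\varepsilon I_0)$, and
$$L:=\log(1/\varepsilon),\qquad T:=\tau L.$$
All other data, including $\tau$, are fixed. Limits are taken along sequences $\varepsilon\to0$, and $C$ denotes constants independent of $\varepsilon$ and of the control.

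Let $a_*:=\log R$. For $a\ge0$, let $g(a)$ be the positive part of the larger root $x$ of $(x+\sigma)(x+\gamma)=\sigma\gamma Re^{-a}$, namely
$$g(a)=\tfrac12\Big(\sqrt{(\sigma-\gamma)^2+4\sigma\gamma Re^{-a}}-\sigma-\gamma\Big)_+ .$$
For $a\le a_*$, this is the growth rate of the infection when $S=S_0e^{-a}$. The function $g$ is convex, because the radicand is log-convex. It is smooth with $g'<0$ on $[0,a_*]$, and it vanishes on $[a_*,\infty)$. The two critical horizons are given by
$$\tau_1:=\frac1{g(0)},\qquad\tau_2:=\frac{\int_0^{a_*}g^{-1/2}}{\int_0^{a_*}g^{1/2}}<\infty.$$
Since $g(a)\le g(0)(1-a/a_*)$ on $[0,a_*]$, we have $\tau_2\ge3\tau_1$.

For $0\le a<a_*$, let $Y(a)$ be the positive root of the final size equation $Y=Re^{-a}(1-e^{-Y})$. It is continuous and strictly decreasing. Also $Y(a)\ge a_*-a$, because $Y/(1-e^{-Y})\le e^Y$.

We identify $u$ with the rescaled control $v(s):=Lu(Ls)$ on $[0,\tau]$. Then $0\le v\le\bar uL$ and $J_2=\|v\|^2/L$. We write $y_v(s):=y(Ls)$. For any nonnegative $v\in L^2(0,\tau)$, define
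$$V(s):=\int_0^sv,\qquad z_v(s):=\int_0^sg(V),\qquad Z(v):=z_v(\tau).$$
Weak convergence of controls implies uniform convergence of $V$ and $z_v$.

If $Z(v)>1$, there is a unique $\theta(v)<\tau$ with $z_v(\theta(v))=1$, and $\alpha(v):=V(\theta(v))<a_*$. We shall see that $\theta(v)$ is the time of the outbreak.

### 5.1 The Limit of the Infection Cost

**Lemma 5.1** *For all admissible $v$ and all $s\in[0,\tau]$,*
$$y_v(s)\le CLe^{L(z_v(s)-1)}, \tag{8}$$
$$e^{L(z_v(s)-1-Cy_v(s))}\le C(\varepsilon+y_v(s)). \tag{9}$$

*Proof* Let $\varrho(t)\ge0$ be nonincreasing and Lipschitz, and put $W:=\sigma E+(\sigma+\varrho)I$. Then
$$\dot W=\varrho W+\big[\sigma\beta S-(\varrho+\sigma)(\varrho+\gamma)\big]I+\dot\varrho I.$$
For $\varrho=g(U)$ the last two terms are nonpositive. Hence $I(t)\le C\varepsilon\exp\int_0^tg(U)$, which gives (8).

Now take $\varrho=g(U+y)$, and let $t'$ be the last time in $[0,Ls]$ at which $U+y\le a_*$. The bracket vanishes on $[0,t']$, so $\dot W\ge(\varrho+\dot\varrho/\sigma)W$ there. Since $\varrho=0$ on $(t',Ls]$, we get
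$$W(t')\ge W(0)e^{-g(0)/\sigma}\exp\int_0^{Ls}g(U+y).$$
By (2), $W(t')\le C(\varepsilon+y_v(s))$. The Lipschitz continuity of $g$ now gives (9). □

**Lemma 5.2** *Let $v_\varepsilon$ be admissible, $v_\varepsilon\rightharpoonup v$ and $Z(v)>1$. Then $y_{v_\varepsilon}(s)$ tends to $0$ for $s<\theta(v)$, and to $Y(\alpha(v))$ for $s>\theta(v)$.*

*Proof* Write $y_\varepsilon,\theta,\alpha$ for short. The functions $y_\varepsilon$ are monotone and uniformly bounded. By Helly's theorem, it suffices to identify any pointwise subsequential limit $\bar y$. By (8), $\bar y=0$ on $[0,\theta)$.

For $r<\theta$, formula (2) and $E+I\ge0$ give
$$y_\varepsilon(\tau)/R\le C\varepsilon+y_\varepsilon(r)+e^{-V_\varepsilon(r)}(1-e^{-y_\varepsilon(\tau)}).$$
Letting $\varepsilon\to0$ and then $r\uparrow\theta$, we obtain $\bar y(\tau)\le Y(\alpha)$.

Next, $\int_0^\tau(E+I)(Lr)\,dr\le C/L$. Along a subsequence, therefore, $(E+I)(Lr)\to0$ for almost every $r$. For such $r$, (2) implies
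$$\bar y(r)\ge Re^{-V(r)}(1-e^{-\bar y(r)}).$$
If $r>\theta$, then $z_v(r)>1$, and (9) excludes $\bar y(r)=0$. Hence $\bar y(r)\ge Y(V(r))$ for almost all $r>\theta$ close to $\theta$. Let $r\downarrow\theta$ and use monotonicity. □

### 5.2 Two Competing Policies

Assume in this subsection that $\tau>\tau_1$.

The first policy postpones the outbreak. Put
$$\zeta(c):=\min\{Z(v):v\ge0,\ \|v\|^2\le c\}.$$
The functional $Z$ is positive, convex and Lipschitz, and adding a positive constant to $v$ strictly lowers it. Hence the minimizers form a convex subset of the sphere $\|v\|^2=c$, so there is exactly one. We denote it by $n_c$. The function $\zeta$ is positive and continuous, and it decreases strictly from $\tau/\tau_1$ to $\zeta(\infty):=0$. We define the *critical budget* $c_*$ by $\zeta(c_*)=1$.

The second policy accepts the outbreak and reduces its size. Put
$$G(a):=\int_0^a\sqrt g,\qquad\bar c:=G(a_*)^2.$$
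For $0<c\le\bar c$, define $a_c\in(0,a_*]$ and $\theta_c$ by
$$G(a_c)=\sqrt c,\qquad\theta_c:=\frac1{G(a_c)}\int_0^{a_c}g^{-1/2}.$$
Let $m_c$ follow the feedback law $v=\sqrt{c\,g(V)}$ until $V$ reaches $a_c$, which happens at time $\theta_c$, and let it vanish afterwards. Set $a_0:=0$, $\theta_0:=\tau_1$ and $m_0:=0$.

The number $\theta_c$ is a weighted mean of the increasing function $1/g$ on $[0,a_c]$. It increases continuously and strictly from $\tau_1$ to $\tau_2$. If $\theta_c\le\tau$, then
$$\|m_c\|^2=c,\qquad z_{m_c}(\theta_c)=1,\qquad Z(m_c)=1+(\tau-\theta_c)g(a_c). \tag{10}$$

**Lemma 5.3** *The following statements hold.*

(a) *If $z_v(s)=1$, then $G(V(s))\le\|v\|$. If $Z(v)>1$ and $G(\alpha(v))^2=\|v\|^2=c$, then $v=m_c$.*

(b) *If $\tau<\tau_2$, then $c_*<\bar c$ and $\theta_{c_*}<\tau$.*

(c) *If $\tau\ge\tau_2$, then $c_*=\bar c$ and $n_{c_*}=m_{c_*}$.*

*Proof* (a) Apply the Cauchy–Schwarz inequality, with its equality case, to $G(V(s))=\int_0^sv\sqrt{g(V)}$.

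(b) Choose $c\in(0,\bar c)$ with $\theta_c=\tau$. Then $Z(m_c)=1$, and $m_c$ is bounded away from zero on $[0,\tau]$. Let $v:=(1+\delta^{3/2})m_c\mathbf 1_{[0,\tau-\delta]}$. For some $\kappa>0$ and all small $\delta>0$,
$$\|v\|^2\le c-\kappa\delta+C\delta^{3/2}<c,\qquad Z(v)\le1-\kappa\delta^{3/2}+C\delta^2<1.$$
Thus $c_*<c$.

(c) Let $m:=m_{\bar c}$, with primitive $M$. We have $2m'=\bar c\,g'(M)$ on $(0,\tau_2)$ and $m(\tau_2)=0$. By convexity, every $v\ge0$ satisfies
$$\|v\|^2+\bar cZ(v)\ge2\bar c+\int_0^{\tau_2}\big[2m(v-m)+\bar c\,g'(M)(V-M)\big]=2\bar c,$$
since the integrand is the derivative of $2m(V-M)$. Hence $\zeta(\bar c)\ge1=Z(m)$. □

We now pass to efficient controls. Fix $\tau'\in(0,\tau)$. For $\mu\in(0,1]$, let the weight $w_\mu$ equal $1$ on $[0,\tau'L]$ and $\mu$ afterwards. For this weight,
$$J_1=(1-\mu)y_v(\tau')+\mu y_v(\tau).$$

**Lemma 5.4** *Let $v_\varepsilon$ be efficient for $w_{\mu_\varepsilon}$, where $\mu_\varepsilon\to\mu\in(0,1]$ and $\|v_\varepsilon\|^2\to c\in[0,\infty]$.*

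(a) *If $c>c_*$, then $y_{v_\varepsilon}(\tau)\to0$ and $\limsup Z(v_\varepsilon)\le\zeta(c)<1$.*

(b) *Suppose that $v_\varepsilon\rightharpoonup v$ with $Z(v)>1$, and that $\mu=1$ or $\theta(v)\ne\tau'$. Then $c\le c_*$, $v=m_c$ and $\|v\|^2=c$.*

*Proof* Let $\tilde v\ge0$ and $\|\tilde v\|^2<c$. The truncations $\tilde v\wedge\bar uL$ are admissible and converge to $\tilde v$. By efficiency,
$$J_1(v_\varepsilon)\le J_1(\tilde v\wedge\bar uL)\quad\text{for small }\varepsilon. \tag{11}$$

(a) Take $\tilde v=n_{c'}$ with $c_*<c'<c$. By (8) and (11), $y_{v_\varepsilon}(\tau)\le e^{L(\zeta(c')-1+o(1))}\to0$. Then (9) gives $\limsup Z(v_\varepsilon)\le\zeta(c')$. Let $c'\uparrow c$.

(b) Part (a) gives $c\le c_*$. Put $a:=\alpha(v)$ and $\theta:=\theta(v)$. By Lemma 5.3(a), we have $G(a)^2\le\|v\|^2\le c$, and it suffices to exclude $G(a)^2<c$. Suppose that this strict inequality holds. We construct $\hat v\geq 0$ with
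$$\|\hat v\|^2<c,\qquad Z(\hat v)>1,\qquad\alpha(\hat v)=a,$$
and with $\theta(\hat v)$ arbitrarily close to $\theta$.

If $a=0$, take $\hat v=0$. Otherwise, for small $\delta>0$, define on $[0,\theta]$
$$\rho:=1-\delta+\frac{\delta v}{G(a)\sqrt{g(V)}},\qquad\phi(s):=\int_0^s\rho,\qquad\hat v(\phi(s)):=\frac{v(s)}{\rho(s)},$$
and let $\hat v=0$ after time $\phi(\theta)$. Then $\hat V\circ\phi=V$ and $z_{\hat v}(\phi(\theta))=\int_0^\theta g(V)\rho=1$. Also $\phi(\theta)\to\theta$ as $\delta\to0$. By convexity of $x\mapsto1/x$,
$$\|\hat v\|^2=\int_0^\theta\frac{v^2}\rho\le(1-\delta)\|v\|^2+\delta G(a)^2<c.$$
So $\hat v$ has the required properties.

Let $\tilde v$ be $\hat v$ plus a small positive constant. Then $\|\tilde v\|^2<c$, $Z(\tilde v)>1$ and $\alpha(\tilde v)>a$. If $\mu<1$, we can also keep $\theta(\tilde v)$ on the same side of $\tau'$ as $\theta$. Lemma 5.2 and (11) now give $Y(a)\le Y(\alpha(\tilde v))$, a contradiction. □

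### 5.3 Limit Controls, Nonuniqueness and Instability

**Theorem 5.1** *Let $R>1$, $\tau>\tau_1$ and $w\equiv1$. Let $v_\varepsilon$ be efficient with $\|v_\varepsilon\|^2\to c<\infty$.*

(a) *If $c<c_*$, then $v_\varepsilon\to m_c$ in $L^2$ and $J_1(v_\varepsilon)\to Y(a_c)$.*

(b) *If $c>c_*$, then $v_\varepsilon\to n_c$ in $L^2$ and $J_1(v_\varepsilon)\to0$.*

(c) *If $c=c_*$, then the distance from $v_\varepsilon$ to $\{m_{c_*},n_{c_*}\}$ tends to zero. These two controls coincide if and only if $\tau\ge\tau_2$.*

*Proof* Let $v$ be a weak cluster point. If $Z(v)>1$, Lemma 5.4(b) gives $c\le c_*$ and $v=m_c$. If $Z(v)\le1$, then $c\ge c_*$ and $Z(v)\le\zeta(c)$, where we use Lemma 5.4(a) when $c>c_*$. In that case $v=n_c$.

In both cases $\|v\|^2=c$, so the convergence is strong. The limits of $J_1$ follow from Lemmas 5.2 and 5.4(a). The last assertion follows from Lemma 5.3 and (10). □

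**Theorem 5.2** *Let $R>1$ and $w\equiv1$.*

(a) *If $\tau>\tau_1$, then for every sufficiently small $\varepsilon$ there is $A>0$ such that $(\mathcal P_A)$ has two global solutions with different values of $J_2$. For such an $\varepsilon$ and any perturbation $J^k$, the same holds for $J^k$ when $k$ is large.*

(b) *The overshoot time satisfies $T_*/\log(1/\varepsilon)\to\tau_1$.*

*Proof* (a) For $c<c_*$ close to $c_*$, we have
$$Y(a_c)>(1-c/c_*)Y(0).$$
If $\tau<\tau_2$, this holds because $Y(a_{c_*})>0$. If $\tau\ge\tau_2$, it holds because $c_*-c=O((a_*-a_c)^{3/2})$ while $Y(a_c)\ge a_*-a_c$. Fix such a $c>0$, and then $c'>c_*$ with $Y(a_c)>(1-c/c')Y(0)$.

Put $b:=c/L$, and let $u'$ solve $(\mathcal P^{c'/L})$. By Theorem 5.1, for small $\varepsilon$ every efficient $u$ with $J_2(u)=b$ satisfies
$$J_1(u)>(1-c/c')J_1(0)+(c/c')J_1(u').$$
The corresponding relation for $J_2$ is an equality. Solutions of $(\mathcal P_A)$ are efficient, and the only solution for $A=0$ is $0$. Therefore no solution of any $(\mathcal P_A)$ has $J_2=b$.

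Fix $\varepsilon$. As $A\to\infty$, the solutions converge weakly to $\bar u$, the only minimizer of $J_1$. So there is $A_1$ for which all solutions have $J_2>b$. Weak compactness and lower semicontinuity give the following property.

$(*)$ Every minimizing sequence of $(\mathcal P_A)$ has a subsequence converging weakly to a solution, along which $J_2$ converges to its value at that solution.

Consider the set of $A\in[0,A_1]$ admitting a solution with $J_2\le b$, and the set of those admitting one with $J_2\ge b$. By $(*)$ both are closed. They are nonempty and cover $[0,A_1]$, so they have a common point. That point is the required $A$.

For a perturbation, solutions of the problems with data $J^k$ and $A_k\to A$ form a minimizing sequence of $(\mathcal P_A)$. By $(*)$, for large $k$ no solution with $A\in[0,A_1]$ has $J_2^k=b$, and the solutions for $0$ and $A_1$ lie on opposite sides of $b$. Since $(*)$ also holds for $J^k$, the same argument applies.

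(b) Part (a) and Theorem 4.1 give $\limsup T_*/L\le\tau_1$. Now let $\tau<\tau_1$ and $u=0$, and consider the adjoint system with horizon $t\le\tau L$. By (5), $(q_1E+q_2I)'\ge-\beta I$, whence $q_1E\le y^0(t)$. Lemma 4.1(a) and (8) give
$$\eta^0(t)=\int_0^t\beta SIq_1\le y^0(t)\int_0^t\frac{\beta SI}E=y^0(t)\Big(\sigma t+\log\frac{E(t)}{E(0)}\Big)\le CL^2\varepsilon^{1-\tau/\tau_1}.$$
Hence $T_*\ge\tau L$ for small $\varepsilon$. □

**Theorem 5.3** *Let $R>1$ and $\tau_1<\tau<\tau_2$, and fix $\tau'\in(\theta_{c_*},\tau)$. For every sufficiently small $\varepsilon$, the following statements hold.*

(a) *For $w\equiv1$, the set $\mathrm{Eff}(J)$ is disconnected, and two of its components contain controls with the same value of $J$. Both $(\mathcal C1)$ and $(\mathcal C2)$ fail.*

(b) *There is $\mu_*\in(0,1)$ such that Eff is not lsc at the objective with weight $w_{\mu_*}$, even if only the number $\mu$ is perturbed.*

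*Proof* (a) Put $\kappa:=\frac12(\tau-\theta_{c_*})g(a_{c_*})$, which is positive by Lemma 5.3(b). By (10), $Z(m_c)\ge1+2\kappa$ for all $c\le c_*$.

For small $\varepsilon$, no efficient control has $Z=1+\kappa$. Indeed, a sequence of such controls would be bounded by Lemma 5.4(a). By Lemma 5.4(b), a weak cluster point would be some $m_c$ with $c\le c_*$, which is impossible.

Thus $\mathrm{Eff}(J)$ splits into two disjoint compact sets, on which $Z>1+\kappa$ and $Z<1+\kappa$ respectively. The first contains $u=0$, and for small $\varepsilon$ the second contains $u=\bar u$. By Theorem 3.1, their images under $J_2$ are closed and cover $[0,\bar u^2T]$. Hence each part contains a solution of the same problem $(\mathcal P^b)$.

These two solutions have a common value $\vartheta$. No control has $J<\vartheta$, so $(\mathcal C1)$ fails. The set $\{J\le\vartheta\}$ lies in $\mathrm{Eff}(J)$ and meets both parts, so $(\mathcal C2)$ fails.

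(b) Choose $\theta_{c_*}<s_1<\tau'<s_2<\tau$ and $0<\mu_0<Y(a_{c_*})/Y(0)$. Write $\mathrm{Eff}_\mu$ for the efficient set with weight $w_\mu$, and define
$$\mathcal O:=\{v:z_v(s_1)<1<z_v(s_2)\},\qquad\mathcal F:=\{v:z_v(s_1)\le1\le z_v(s_2)\}.$$
The set $\mathcal O$ is open and $\mathcal F$ is closed.

⋄ *For small $\varepsilon$, we have $\mathrm{Eff}_1\cap\mathcal F=\emptyset$, and $\mathrm{Eff}_\mu\cap\mathcal F\subset\mathcal O$ for all $\mu\in[\mu_0,1]$.*

Take any $v_\varepsilon\in\mathrm{Eff}_{\mu_\varepsilon}\cap\mathcal F$ with $\mu_\varepsilon\to\mu\in[\mu_0,1]$. By Lemma 5.4(a), along a subsequence $\|v_\varepsilon\|^2\to c\le c_*$ and $v_\varepsilon\rightharpoonup v\in\mathcal F$. Thus $z_v(s)=1$ for some $s\in[s_1,s_2]$.

Since $c_*<\bar c$, Lemma 5.3(a) gives $V(s)<a_*$. Hence $Z(v)>1$ and $\theta(v)=s>\theta_{c_*}$, so $v\ne m_c$. Lemma 5.4(b) forces $\mu<1$ and $\theta(v)=\tau'$. The latter implies $v_\varepsilon\in\mathcal O$ eventually. Both assertions now follow by contradiction.

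⋄ *For small $\varepsilon$, we have $\mathrm{Eff}_{\mu_0}\cap\mathcal O\neq\emptyset$.*

By Lemma 5.3(a) and $c_*<\bar c$, the function $z_{n_{c_*}}$ is strictly increasing, so its value at $\tau'$ is less than $1$. For small $\delta>0$, the control $\hat v:=(1-\delta)n_{c_*}$ satisfies $z_{\hat v}(\tau')<1<Z(\hat v)$. Let $v_\varepsilon\in\mathrm{Eff}_{\mu_0}$ dominate $\hat v\wedge\bar uL$. By Lemma 5.2,
$$\limsup J_1(v_\varepsilon)\le\mu_0Y(0)<Y(a_{c_*}).$$

Every weak cluster point $v$ has $\|v\|^2<c_*$, and so $Z(v)>1$. Suppose that $\theta(v)\ne\tau'$. Then Lemma 5.4(b) gives $v=m_c$ with $c\le c_*$, and $\theta_c<\tau'$. Along a subsequence, $J_1(v_\varepsilon)\to Y(a_c)\ge Y(a_{c_*})$, a contradiction. Thus $\theta(v)=\tau'$, and $v_\varepsilon\in\mathcal O$ for small $\varepsilon$.

⋄ *Conclusion.*

Fix a small $\varepsilon$. The set of $\mu\in[\mu_0,1]$ with $\mathrm{Eff}_\mu\cap\mathcal F\ne\emptyset$ is closed by Theorem 3.1(a). It contains $\mu_0$ but not $1$. Let $\mu_*$ be its maximum. Then $\mathrm{Eff}_{\mu_*}$ meets the open set $\mathcal O$, whereas $\mathrm{Eff}_\mu$ misses $\mathcal O$ for every $\mu\in(\mu_*,1]$. □

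## 6 Applications

### 6.1 A Threshold Theorem

Theorems 4.1, 5.2 and 5.3 together answer the question of the introduction.

**Corollary 6.1** *Fix $\beta,\sigma,\gamma,S_0,\bar u>0$. Each of the following properties holds for all $E_0,I_0,T>0$ if and only if $R\le1$:*

(a) *$J_1$ is convex;*

(b) *every $(\mathcal P_A)$ has a unique solution;*

(c) *every $(\mathcal P^b)$ has a unique solution;*

(d) *$\mathrm{Eff}(J)$ is connected;*

(e) *$(\mathcal C1)$ holds;*

(f) *$(\mathcal C2)$ holds;*

(g) *Eff is lsc at $J$ for every weight.*

*In* (a)–(f), *the weight is $w\equiv1$.*

### 6.2 Consequences for Two Earlier Statements

Let $\mathcal U\subset\mathbb U$ be the set of nonincreasing controls. It is closed and has uniformly bounded variation, so it is equimeasurable [1, Sect. 2]. By Theorem 3.1(c) and domination, replacing $\mathbb U$ by $\mathcal U$ does not change the efficient set for any weight. Hence Theorem 5.3(b) gives a failure of lower semicontinuity within the setting of [1, Corollary 5.2].

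That corollary assumes a hypothesis $(\mathcal H7)$. It bounds the distance from $\delta$-efficient to efficient solutions of the $k$th problem by a number $h_k(\delta)$, and it requires $h_k(\delta_k)\to0$ along *some* sequence $\delta_k\to0$. Read literally, it always holds here: take $\delta_k=0$ and $h_k(0)=0$, and let $h_k(\delta)$ be the diameter of the feasible set for $\delta>0$. Thus Theorem 4.3 and Corollary 5.2 of [1] need a stronger hypothesis, such as $h_k(\delta_k)\to0$ along *every* null sequence.

Theorem 5.1 of [13] asserts uniqueness on every horizon for an SEIRS problem with vaccination and treatment. That problem reduces to $(\mathcal P_A)$ for mass-action incidence when births, deaths, loss of immunity and the treatment bound vanish. So Theorem 5.2(a) is a counterexample. These four quantities may also be small and positive, because the perturbation argument uses only weak compactness, weak semicontinuity and uniform closeness of the objectives. The proof in [13] repeats a short-horizon argument on consecutive intervals, but the adjoint variables of two solutions need not agree at the intermediate endpoints.

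## 7 Concluding Remarks

For the closed SEIR model with constant rates, the epidemic threshold $R=1$ decides whether convexity, uniqueness, connectedness and stability hold for all horizons and initial infections. Above the threshold these properties persist up to the overshoot time. For small initial infections, no horizon that is longer by a fixed factor preserves convexity or the uniqueness of all weighted-sum optima.

Three questions remain open. For $\tau\ge\tau_2$, the two limit policies meet at the critical budget, but we have not proved that the efficient set is connected for fixed $\varepsilon$. Our example without lower semicontinuity uses a step weight, and we do not know whether one exists with $w\equiv1$. Finally, births and natural deaths enter our results only as small perturbations, and the corresponding threshold for endemic models is unknown to us.
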